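# Optimal Black Box Hamiltonian Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning the $r$ coefficients of a Hamiltonian whose terms each overlap at most $\mathscr D$ others, using only product inputs, uninterrupted time evolution and single-qubit Pauli measurements. Gu, Cincio and Coles solved this problem with $\tilde O(\mathscr D^4/\epsilon^2)$ queries. For terms of bounded weight, later work reduced the dependence on the degree to $\mathscr D^2$. We show that for bounded weight, $O(\mathscr D\log(r/\delta)/\epsilon^2)$ queries and total evolution time $O(\sqrt{\mathscr D}\log(r/\delta)/\epsilon^2)$ suffice. We also prove matching lower bounds for adaptive protocols with product inputs, arbitrary evolution times and arbitrary measurements. The protocol evolves the system for an exponentially distributed time. This gives exact linear equations for the coefficients, which remain well conditioned at times of order $1/\sqrt{\mathscr D}$. For terms of unrestricted weight we obtain $\tilde O(\mathscr D^2/\epsilon^2)$ queries in the worst case, and $\tilde O(\mathscr D/\epsilon^2)$ when the coefficients have random signs.

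## I. Introduction

Calibrating a quantum device, or testing a model of a material, requires estimates of the couplings in its Hamiltonian $H$. The simplest experiment that reveals them prepares a product state $\rho_0$, lets it evolve to
$$\rho(t)=e^{-iHt}\rho_0e^{iHt},$$
and measures each qubit. It uses no ancillas, no time reversal and no gates during the evolution. This is the black box model of Gu, Cincio and Coles (2022). We call one such experiment a *query*.

It is known that the number of queries need only grow logarithmically with the size of the system. The dependence on connectivity is less well understood. It dominates the cost in systems such as trapped ions, where a qubit interacts with many others.

Suppose that a qubit takes part in about $\mathscr D$ interactions of unit strength. Analyses based on a series expansion in $t$ restrict the evolution to $t\lesssim1/\mathscr D$. A coefficient then produces a signal of size $1/\mathscr D$, and resolving it to accuracy $\epsilon$ costs $\mathscr D^2/\epsilon^2$ queries. On a random input, however, the interactions add in quadrature, so a qubit retains its state until $t\approx1/\sqrt{\mathscr D}$.

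In this work we show how to learn at this longer time scale without expanding or simulating the dynamics. We then show that the resulting cost is optimal.

## II. Preliminaries

We first fix the task and the parameters in which its cost is measured.

**Definition 1 (Hamiltonian learning problem).** Let $P_1,\dots,P_r$ be known, distinct, non-identity Pauli strings on $n$ qubits, and let
$$H=\sum_{a=1}^r\theta_aP_a,\qquad \theta_a\in[-1,1].$$
Given $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$, the task is to output estimates with $\max_a|\tilde\theta_a-\theta_a|\le\epsilon$, with probability at least $1-\delta$. We write $N$ for the number of queries and $T$ for the sum of their evolution times.

Gu et al. measure the error in units of $\max_a|\theta_a|$ and use this scale to choose their evolution times. Rescaling time gives the normalization above. Our protocols prepare products of $\pm1$ eigenstates of $X,Y,Z$. The probe states of Gu et al. are mixtures of the same states.

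**Definition 2 (Structure parameters).** The *weight* of a Pauli string is the size of its support. An operator is *$k$-local* if it is a combination of strings of weight at most $k$. No geometry is assumed. The *degree* $\mathscr D$ is the largest number of other terms whose supports meet the support of a given term. The *local one-norm* and *local two-norm* of $H$ are
$$g=\max_i\sum_{a:\,i\in\operatorname{supp}P_a}|\theta_a|,\qquad \lambda=\max_i\Big(\sum_{a:\,i\in\operatorname{supp}P_a}\theta_a^2\Big)^{1/2}.$$

We assume $\mathscr D\ge1$ and write $d=\mathscr D+1\le r$. At most $d$ terms act on any qubit, so $g\le d$ and $\lambda\le\sqrt d$.

**Example.** The fully connected transverse field Ising model
$$H=\sum_{i<j}J_{ij}Z_iZ_j+\sum_ih_iX_i$$
has $k=2$ and $\mathscr D=2n-2$. For couplings of order one, $g=\Theta(n)$ and $\lambda=\Theta(\sqrt n)$.

For operators we use $\langle V,W\rangle=2^{-n}\operatorname{Tr}(V^\dagger W)$ and the associated norm $\|\cdot\|_2$. The Pauli strings are orthonormal. The generator $\mathcal L=-i[H,\cdot]$ is skew-adjoint, so $e^{t\mathcal L}$ preserves $\|\cdot\|_2$. For vectors, $|\cdot|$ is the Euclidean norm, and for matrices, $\|\cdot\|$ is the spectral norm. Implied constants are absolute unless we write $O_k$.

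## III. Prior work and our contribution

Haah, Kothari and Tang (2021) learned sparsely interacting Hamiltonians by inverting a short-time series expansion, at a cost polynomial in $\mathscr D$. Stilck França et al. (2022) combined polynomial interpolation with randomized Pauli measurements, at a cost exponential in $k$. The main theorem of Gu et al. (2022, Theorem 3) gives
$$N=O\big(\mathscr D^4\epsilon^{-2}\log(r/\delta)\operatorname{polylog}(\mathscr D/\epsilon)\big)$$
for terms of any weight, with classical processing time $\tilde O(\mathscr D^2r/\epsilon^2)$.

For constant $k$, the best bound we know in this model is that of Lewis, Tang and Wright (2026, Theorems 1.7 and 5.13). They obtain $N=O(g^2\log(n)/\epsilon^2)$ and $T=O(g\log(n)/\epsilon^2)$, without knowing the terms in advance. Arad et al. (2026) obtain the same scaling up to logarithms, for Lindbladians as well. Zhou and Gong (2026) allow arbitrary weight and unknown terms, and obtain $N=\tilde O(\|H\|^2/\epsilon^2)$. This grows with the size of an extensive system. The lower bounds in these three papers concern dissipative generators or the parameter $\|H\|$. They do not determine the dependence on $\mathscr D$ in Definition 1.

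If gates may be interleaved with the evolution, $T$ can scale as $1/\epsilon$ (Huang et al., 2023; Bakshi et al., 2024). That is a strictly stronger model (Dutkiewicz, O'Brien and Schuster, 2024), and we do not use it.

The table compares our results with the worst case of the earlier bounds. A common factor $\epsilon^{-2}\log(r/\delta)$ is omitted, and a tilde hides further logarithms.

| Result | Weight | Queries | Total time |
|---|---|---|---|
| Gu et al. (2022) | any | $\tilde O(\mathscr D^4)$ | $\tilde O(\mathscr D^3)$ |
| Lewis et al. (2026) | constant | $O(\mathscr D^2)$ | $O(\mathscr D)$ |
| **Theorem 2** | constant | $O(\mathscr D)$ | $O(\sqrt{\mathscr D})$ |
| **Theorem 3(a)** | any | $\tilde O(\mathscr D^2)$ | $\tilde O(\mathscr D)$ |
| **Theorem 4**, for $r/\delta\ge\mathscr D^{1+\Omega(1)}$ | at most 4 | $\Omega(\mathscr D)$ | $\Omega(\sqrt{\mathscr D})$ |

For the Ising model above, the query count falls from $O(n^2\log(n)/\epsilon^2)$ to $O(n\log(n)/\epsilon^2)$.

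Several of our ingredients have precedents.

- Linear equations for the coefficients appear in Bairey, Arad and Lindner (2019), in Li, Zou and Hsieh (2019), and in time-integrated form in Olsacher et al. (2025). The usual difficulty is to bound their condition number.
- Yin and Lucas (2020) and Chen and Lucas (2021) exploit the fact that couplings add in quadrature in the Frobenius norm. Bakshi et al. (2024) use local two-norms in commutator estimates for learning with control.
- Our single-shot estimators are classical shadows (Huang, Kueng and Preskill, 2020), applied to a channel as in Stilck França et al. (2022).
- Our iteration is a stochastic approximation scheme (Robbins and Monro, 1951), similar in form to temporal difference learning (Sutton, 1988).
- Theorem 3 uses the sampler of Zhou and Gong (2026). Our contribution there is its analysis at a frequency cutoff far below $\|H\|$.

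## IV. Methods

### A. Outline of our approach

1. **Randomize the evolution time.** Averaging over an exponential time of mean $1/s$ turns the dynamics into a resolvent of $\mathcal L$. The resolvent identity is linear in $H$ and has no truncation error.
2. **Bound the condition number.** The identity gives closed systems in at most $d$ unknowns. Their matrices are close to the identity once $s$ is a large enough multiple of $\sqrt d$.
3. **Estimate residuals.** One query estimates the residuals of all these systems, with variance $O_k(d)$ in every direction.
4. **Iterate on fresh data.** Each batch of queries gives one linear update. The median of the iterates is accurate in every coordinate with high probability.

### B. An Exact Linear System

The time scale of the protocol comes from the following estimate.

**Theorem 1 (Commutator bound).** *Let $H$ be $k$-local with local two-norm $\lambda$, and let $V$ be $\ell$-local. Then*
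$$\|[H,V]\|_2\le2\sqrt\ell\,(7+7\ell/k)^k\,\lambda\,\|V\|_2 .$$

*Proof.* See Appendix A. ∎

For $\ell=k$, the prefactor of $\|V\|_2$ is at most $2\cdot14^k\sqrt{kd}$. We take the rate $s$ to be sixteen times larger and define the averaged channel:
$$s=32\cdot14^k\sqrt{kd},\qquad \mathcal R=\int_0^\infty se^{-st}e^{t\mathcal L}\,dt. \tag{1}$$
The map $\mathcal R$ is an average of isometries, so it is a contraction in $\|\cdot\|_2$. Integration by parts gives
$$\mathcal R\mathcal L=s(\mathcal R-1). \tag{2}$$

**Definition 3 (Blocks).** Let $P$ be a Pauli string of weight one. Its *block* $\mathcal B_P$ is the set of indices $a$ for which $P_a$ anticommutes with $P$. For $a,b\in\mathcal B_P$, set
$$Q_a=-iP_aP,\qquad M_{ab}=\langle Q_a,\mathcal RQ_b\rangle .$$

A block has at most $d$ elements. Every index lies in at least one block and in at most $2k$ blocks. Each $Q_a$ is, up to a sign, a Pauli string with the same support as $P_a$. The operators $P$ and $Q_a$, for $a\in\mathcal B_P$, are Hermitian and orthonormal, and $M$ is real.

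**Lemma 1 (Block equations).** *For every $a\in\mathcal B_P$,*
$$\sum_{b\in\mathcal B_P}M_{ab}\theta_b=\frac s2\langle Q_a,\mathcal RP\rangle . \tag{3}$$
*Moreover, $\|I-M\|\le1/16$.*

*Proof.* We have $\mathcal LP=2\sum_{b\in\mathcal B_P}\theta_bQ_b$. Apply (2) to $P$ and take the inner product with $Q_a$. Since $\langle Q_a,P\rangle=0$, this gives (3).

For real unit vectors $v,w$, put $V=\sum v_aQ_a$ and $W=\sum w_aQ_a$. Both are $k$-local and have norm one. By (2) and Theorem 1,
$$|v^{\mathsf T}(I-M)w|=s^{-1}|\langle V,\mathcal R\mathcal LW\rangle|\le s^{-1}\|\mathcal LW\|_2\le\tfrac1{16}.\qquad∎$$

The matrix $M$ depends on $H$ in a complicated way. We never compute it, because the experiment supplies unbiased estimates of its action on any vector.

### C. Recovering Hamiltonian Coefficients

Write $(\sigma^1,\sigma^2,\sigma^3)=(X,Y,Z)$. We label the six Pauli eigenstates by their Bloch vectors in $\mathcal O=\{\pm e_1,\pm e_2,\pm e_3\}$.

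**Definition 4 (Dataset).** A *record* $(x,y)\in\mathcal O^n\times\mathcal O^n$ is produced by one query, as follows.

1. Draw $x$ uniformly and prepare $\rho_x=\bigotimes_i(I+x_i\cdot\sigma)/2$.
2. Evolve for an independent time $t$ with density $se^{-st}$.
3. Measure each qubit along an independent, uniformly random Pauli axis. Let $y_i$ be the Bloch vector of the outcome on qubit $i$.

For a string $W=\prod_{i\in S}\sigma_i^{\mu_i}$, define $\widehat W(x)=\prod_{i\in S}3x_i^{\mu_i}$, where $x_i^\mu$ is the $\mu$th component of $x_i$. Extend this notation linearly to all Hermitian operators.

**Lemma 2 (Single-record estimates).** *For Hermitian $k$-local operators $V$ and $W$,*
$$\mathbb E\big[\widehat V(y)\widehat W(x)\big]=\langle V,\mathcal RW\rangle,\qquad \mathbb E\big[\widehat V(y)^2\widehat W(x)^2\big]\le81^k\|V\|_2^2\|W\|_2^2 .$$

*Proof.* See Appendix B. ∎

The second bound does not depend on how many strings appear in $V$ or $W$. This is what lets us estimate a residual of (3) without paying for its summands separately.

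**Algorithm 1 (Hamiltonian learning with random evolution times).**

1. Set $J=\lceil\log_2(1/\epsilon)\rceil$, $K=\lceil\log_2(192\,dr/\delta)\rceil$ and $\epsilon_j=\max(2^{-j},\epsilon)$.
2. For $j=1,\dots,J+K$, collect a batch of $N_j=\lceil144\cdot81^ks^2/\epsilon_j^2\rceil$ independent records. Let $N=\sum_jN_j$. Draw all the times in advance, and abort if their sum exceeds $2N/s$.
3. For each nonempty block $\mathcal B_P$, start from $\vartheta^{(0)}=0\in\mathbb R^{\mathcal B_P}$ and iterate
$$\vartheta^{(j)}_a=\vartheta^{(j-1)}_a+\frac1{N_j}\sum_{(x,y)\in\text{batch }j}\widehat Q_a(y)\Big(\frac s2\widehat P(x)-\sum_{b\in\mathcal B_P}\vartheta_b^{(j-1)}\widehat Q_b(x)\Big). \tag{4}$$
4. For each $a$, fix one block containing it and output the median of $\vartheta_a^{(J)},\dots,\vartheta_a^{(J+K-1)}$.

The queries are nonadaptive, and all blocks use the same records.

**Theorem 2 (Hamiltonian learning with unitary dynamics).** *For $k$-local terms of degree $\mathscr D$, Algorithm 1 solves the Hamiltonian learning problem with*
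$$N\le2^{O(k)}\,\frac{\mathscr D\log(r/\delta)}{\epsilon^2},\qquad T\le2^{O(k)}\,\frac{\sqrt{\mathscr D}\,\log(r/\delta)}{\epsilon^2}.$$
*Its classical processing takes $2^{O(k)}\mathscr Dr\log(r/\delta)/\epsilon^2$ arithmetic operations.*

*Proof.* See Appendix B. ∎

### D. High Weight and Unknown Structure

The factor $2^{O(k)}$ makes Theorem 2 unsuitable for long Pauli strings, which the theorem of Gu et al. allows. A second protocol, in the same access model, covers this case. It also covers local Hamiltonians whose terms are not known.

**Theorem 3 (Learning with a frequency cutoff).** *In each case below, a nonadaptive protocol learns all coefficients to error $\epsilon$, with probability at least $1-\delta$, using*
$$N=O\big(F^2\epsilon^{-2}\log(r/\delta)\big),\qquad \mathbb E\,T=O\big(F\epsilon^{-2}\log(r/\delta)\big).$$
*Its classical processing takes $O(krN)$ operations, where $k$ is the largest weight.*

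*(a) For terms of arbitrary weight, $F=O(\mathscr D\log(2/\epsilon))$.*

*(b) For terms of arbitrary weight whose coefficients have fixed magnitudes and independent uniform signs, $F=O\big(\sqrt{\mathscr D}\log\frac r{\epsilon\delta}\big)$. Here the success probability includes the choice of signs.*

*(c) For a $k$-local Hamiltonian with unknown terms and a known bound $\lambda\ge\epsilon$ on its local two-norm, $F=O_k\big(\lambda\log^{k+1/2}(2\lambda/\epsilon)\big)$. Here $r\le(3n+1)^k$ counts all non-identity strings of weight at most $k$, and no degree bound is needed.*

*Proof.* See Appendix C. ∎

Up to logarithms, part (c) replaces the local one-norm in the bound of Lewis et al. by the local two-norm. For example, take two-body couplings decaying as $\mathrm{distance}^{-\alpha}$ on a $p$-dimensional lattice. The query count is then logarithmic in $n$ for all $\alpha>p/2$, whereas $g=O(1)$ requires $\alpha>p$.

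## V. Optimality and Discussion

One might hope to improve on Theorem 2 with longer evolutions or with inputs adapted to $H$. The next theorem rules this out. It applies to protocols that choose arbitrary product inputs and arbitrary times adaptively, store the output states, and measure them jointly.

**Theorem 4 (Lower bound).** *Let $\mathscr D\ge7$, $r\ge\mathscr D+1$, $\epsilon\le1/4$ and $\delta\le1/16$. There is a list of at most $r$ terms, of weight at most $4$ and degree at most $\mathscr D$, with the following property. If a protocol with product inputs solves the learning problem for this list, using at most $N$ queries and total time at most $T$ in every run, then*
$$N=\Omega\Big(\frac{\mathscr D}{\epsilon^2}\log\frac r{\mathscr D\delta}\Big),\qquad T=\Omega\Big(\frac{\sqrt{\mathscr D}}{\epsilon^2}\log\frac r{\mathscr D\delta}\Big).$$
*If the inputs are products of Pauli eigenstates, weight $3$ suffices. For such inputs, weight $2$ gives the same bound on $T$, and the bound on $N$ divided by $\log\mathscr D$.*

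*Proof.* See Appendix D. ∎

Combining Theorems 2 and 4 determines the complexity of the problem.

**Corollary.** *Fix $k\ge4$ and $c>0$. For parameters as in Theorem 4 with $r/\delta\ge\mathscr D^{1+c}$, the optimal worst-case costs of learning $k$-local Hamiltonians in the black box model are*
$$N=\Theta\Big(\frac{\mathscr D\log(r/\delta)}{\epsilon^2}\Big),\qquad T=\Theta\Big(\frac{\sqrt{\mathscr D}\log(r/\delta)}{\epsilon^2}\Big),$$
*with constants depending on $k$ and $c$. For Pauli eigenstate inputs, this also holds for $k=3$.*

These are statements about scaling. The constants in Algorithm 1 are large and have not been optimized, and we have not tested it numerically. We also assume exact timing, including for the short times that the exponential distribution occasionally produces. The protocol of Lewis et al. has the advantage of never using times below order $1/g$.

## VI. Conclusions

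We have determined how the cost of black box Hamiltonian learning depends on the interaction degree when the terms have bounded weight. The number of queries is linear in the degree, and the total evolution time grows as its square root. The upper bound replaces derivative estimation by an exact resolvent identity, which also removes the polylogarithmic overhead of interpolation.

For unrestricted weight, we lowered the exponent of $\mathscr D$ from four to two, while our lower bound has exponent one. This gap remains open, although Theorem 3(b) shows that a harder instance would need an atypical pattern of signs. We have not treated learning from Gibbs states or errors in preparation and measurement.

## Appendix A: Proof of Theorem 1

Write $H=\sum_P\theta_PP$ and $V=\sum_Qv_QQ$. Then
$$[H,V]=2\sum_{P,Q\text{ anticommuting}}\theta_Pv_Q\,PQ=:\sum_Rc_RR .$$

Call a pair of strings $(P',Q')$ *reduced* if they anticommute, have weights at most $k$ and $\ell$ respectively, and never carry the same non-identity letter on the same qubit. Every anticommuting pair in the sum factors uniquely as $P=P'C$, $Q=Q'C$. Here $(P',Q')$ is reduced, and $C$ is a string of weight at most $k$ whose support is disjoint from those of $P'$ and $Q'$. We have $PQ=P'Q'$.

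Define nonnegative numbers $u(P')$ and $w(Q')$ as follows.

- $u(P')^2$ is the sum of $\theta_P^2$ over strings $P$ that become $P'$ when some letters are replaced by the identity.
- $w(Q')^2$ is the sum of $|v_Q|^2$ over strings $Q$ that become $Q'$ when at most $k$ letters are replaced by the identity.

The Cauchy–Schwarz inequality in $C$ gives
$$|c_R|\le2\sum_{\substack{(P',Q')\text{ reduced}\\P'Q'\propto R}}u(P')\,w(Q').$$

Put $L=\sum_{j=0}^k\binom{k+\ell}j\le\big(e(1+\ell/k)\big)^k$. In the last sum, $\operatorname{supp}P'\subseteq\operatorname{supp}R$, the weight of $R$ is at most $k+\ell$, and $P'$ determines $Q'$. The sum therefore has at most $3^kL$ terms. Applying Cauchy–Schwarz again and summing over $R$,
$$\|[H,V]\|_2^2\le4\cdot3^kL\sum_{(P',Q')\text{ reduced}}u(P')^2w(Q')^2 .$$

Anticommuting strings have intersecting supports. A string $P$ gives rise to at most $2^k$ strings $P'$. Hence, for fixed $Q'$,
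$$\sum_{P':\,(P',Q')\text{ reduced}}u(P')^2\le\sum_{i\in\operatorname{supp}Q'}\ \sum_{P:\,i\in\operatorname{supp}P}2^k\theta_P^2\le\ell\,2^k\lambda^2 .$$
Similarly, a string $Q$ gives rise to at most $L$ strings $Q'$, so $\sum_{Q'}w(Q')^2\le L\|V\|_2^2$. Together,
$$\|[H,V]\|_2^2\le4\ell\,6^kL^2\lambda^2\|V\|_2^2 .$$
The theorem follows because $\sqrt6\,e<7$. ∎

## Appendix B: Proof of Theorem 2

We first prove the moment bounds for one record, and then analyze the iteration.

**Proof of Lemma 2.** On one qubit, $\mathbb E\rho_x=I/2$ and $\mathbb E[3x^\mu\rho_x]=\sigma^\mu/2$. By independence and linearity, $\mathbb E[\widehat W(x)\rho_x]=W/2^n$. Measuring a state $\rho$ as in Definition 4 gives $\mathbb E\widehat V(y)=\operatorname{Tr}(V\rho)$. Averaging over $t$ proves the first identity.

For the second bound, we use the induction that proves Bonami's lemma (O'Donnell, 2014, Chapter 9). For Hermitian $V=\sum_Qv_QQ$, let $S(V)=\sum_Q9^{\operatorname{wt}(Q)}v_Q^2$. We claim that for uniform $x$,
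$$\mathbb E\,\widehat V(x)^4\le S(V)^2. \tag{5}$$
This is clear on zero qubits. In general, write $V=V_0\otimes I+\sum_{\mu=1}^3V_\mu\otimes\sigma^\mu$. When $x_n=\pm e_\mu$, we have $\widehat V=\widehat V_0\pm3\widehat V_\mu$. Average over $x_n$, then use Cauchy–Schwarz and the induction hypothesis:
$$\begin{aligned}\mathbb E\widehat V^4&=\mathbb E\widehat V_0^4+18\sum_\mu\mathbb E\big[\widehat V_0^2\widehat V_\mu^2\big]+27\sum_\mu\mathbb E\widehat V_\mu^4\\&\le\Big(S(V_0)+9\sum_\mu S(V_\mu)\Big)^2=S(V)^2 .\end{aligned}$$

The average input is maximally mixed, and the evolution fixes this state. The marginal distribution of $y$ is therefore uniform too, so (5) applies to $y$. By Cauchy–Schwarz,
$$\mathbb E\big[\widehat V(y)^2\widehat W(x)^2\big]\le S(V)S(W)\le81^k\|V\|_2^2\|W\|_2^2.\qquad∎$$

We now analyze Algorithm 1 without its abort rule, which we account for at the end. Fix a block and an index $a$ in it. Let $\theta$ denote the vector of true coefficients in this block, so that $|\theta|^2\le d$. Put $\Delta_j=\vartheta^{(j)}-\theta$ and $A=I-M$. Let $\mathbb E_j$ denote expectation conditional on the first $j$ batches.

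**Step 1: the error recursion.** The bracket in (4) equals $\widehat W(x)$, where
$$W=\frac s2P-\sum_b\vartheta_b^{(j-1)}Q_b,\qquad \|W\|_2^2=\frac{s^2}4+|\vartheta^{(j-1)}|^2 .$$
Batch $j$ is independent of $W$. By Lemma 2 and (3), the conditional mean of the update is $-M\Delta_{j-1}$. Thus
$$\Delta_j=A\Delta_{j-1}+\xi_j,\qquad\mathbb E_{j-1}\xi_j=0 .$$
Apply Lemma 2 with $V=\sum_bv_bQ_b$ for an arbitrary real unit vector $v$. This gives
$$\mathbb E_{j-1}\big[\xi_j\xi_j^{\mathsf T}\big]\preceq\frac{81^k\|W\|_2^2}{N_j}\,I\preceq\frac{\epsilon_j^2}{288}\Big(1+\frac{|\Delta_{j-1}|^2}d\Big)I. \tag{6}$$
The last step uses $|\vartheta^{(j-1)}|^2\le2d+2|\Delta_{j-1}|^2$ and $2d\le s^2/4$.

**Step 2: a potential function.** We must control both the Euclidean error, which sets the noise level in (6), and the error in coordinate $a$. Define the positive semidefinite quadratic form
$$\Phi(z)=\frac{|z|^2}d+\sum_{m\ge0}128^m\,(A^mz)_a^2 .$$
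It dominates both $|z|^2/d$ and $z_a^2$. Since $\|A\|\le1/16$, its matrix has trace at most $1+\sum_{m\ge0}2^{-m}=3$, and $\Phi(Az)\le\Phi(z)/128$. The recursion and (6) give
$$\mathbb E_{j-1}\Phi(\Delta_j)\le\frac{\Phi(\Delta_{j-1})}{128}+\frac{\epsilon_j^2}{96}\big(1+\Phi(\Delta_{j-1})\big).$$
Set $\phi_j=\Phi(\Delta_j)/\epsilon_j^2$. Using $\epsilon_{j-1}\le2\epsilon_j$ and $\epsilon_{j-1}\le1$, we obtain
$$\mathbb E_{j-1}\phi_j\le\frac{\phi_{j-1}}{32}+\frac{1+\phi_{j-1}}{96}\le\frac{1+\phi_{j-1}}{24}. \tag{7}$$
Initially $\phi_0\le3|\theta|^2\le3d$. By induction, $\mathbb E\phi_j\le3d$ for all $j$.

**Step 3: most iterates are accurate.** We use a drift argument in the style of Hajek (1982). Call $j$ *bad* if $\phi_j>1$. If $j\ge J$ is not bad, then $|\vartheta_a^{(j)}-\theta_a|\le\epsilon$.

Let $U_j=\phi_j+1/24$. Let $c_j=1/8$ if $j$ is bad, and $c_j=2$ otherwise. In both cases (7) yields
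$$\mathbb E_jU_{j+1}\le\frac{\phi_j}{24}+\frac1{12}\le c_jU_j .$$
Since $c_j$ is determined by the first $j$ batches, repeated conditioning gives
$$\mathbb E\Big[U_{J+K}\prod_{j=J}^{J+K-1}c_j^{-1}\Big]\le\mathbb EU_J\le4d .$$
If at least half of the indices $J,\dots,J+K-1$ are bad, the quantity in brackets is at least $2^K/24$. By Markov's inequality, this has probability at most $96d\,2^{-K}\le\delta/(2r)$. Otherwise the median is within $\epsilon$ of $\theta_a$. A union bound over $a$ bounds the probability of any inaccurate output by $\delta/2$.

**Step 4: resources.** The numbers $\epsilon_j^{-2}$ grow geometrically until they reach $\epsilon^{-2}$. Hence $N=O(81^ks^2K/\epsilon^2)$. We have $s^2=2^{O(k)}d$, and $K=O(\log(r/\delta))$ because $d\le r$. This proves the query bound.

The abort rule enforces $T\le2N/s$, which proves the time bound. Each evolution time satisfies $\mathbb Ee^{st/2}=2$. The probability of aborting is therefore at most $(2/e)^N\le2^{-K}\le\delta/2$, where we used $N\ge144K$.

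Finally, one record costs $O(k|\mathcal B_P|)$ operations in (4), since the bracket is evaluated once per block. As $\sum_P|\mathcal B_P|\le2kr$, the total is $O(k^2rN)$. ∎

## Appendix C: Proof of Theorem 3

We first describe the sampler of Zhou and Gong (2026, Section 3) and rederive the properties we need. They choose a cutoff above every frequency of $H$, so their estimator is unbiased. We choose a much lower cutoff and bound the resulting bias.

**The sampler.** Fix a smooth, odd, compactly supported function $f$ with $f(u)=u$ on $[-1,1]$ and $0\le f(u)\le u$ for $u\ge0$. By Fourier inversion,
$$f(u)=\int_0^\infty w(v)\sin(uv)\,dv$$
for a real, rapidly decreasing function $w$. Let $C_w=\int_0^\infty|w|$.

Independently on each qubit $i$, choose a uniformly random ordered pair $(\alpha_i,\beta_i)$ of distinct Pauli axes. Prepare the eigenstate of $\sigma^{\alpha_i}$ with a uniformly random sign $x_i$. Draw $v$ with density $|w|/C_w$ and evolve for time $t=v/F$. Measure each $\sigma_i^{\beta_i}$, obtaining a sign $y_i$.

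For a term $P_a=\prod_{i\in S}\sigma_i^{\mu_i}$, set
$$A=\prod_{i\in S:\,\mu_i\ne\beta_i}\sigma_i^{\alpha_i},\qquad B=\prod_{i\in S:\,\mu_i\ne\alpha_i}\sigma_i^{\beta_i}.$$
Then $AB\propto P_a$. The strings $A$ and $B$ anticommute exactly when $\mu_i\notin\{\alpha_i,\beta_i\}$ for an odd number of $i\in S$. This event has probability $p_a=(1-3^{-|S|})/2\ge1/3$. On this event, define $\kappa=\pm1$ by $-iAB=\kappa P_a$. Otherwise set $\kappa=0$. The estimate of $\theta_a$ is the sample mean of
$$G_a=FC_w\operatorname{sgn}(w(v))\,\frac{\kappa}{2p_a}\prod_{i\in\operatorname{supp}A}x_i\prod_{i\in\operatorname{supp}B}y_i .$$

Let $\mathbb E'$ denote the average over the axes conditional on $\kappa\ne0$, and put $\nu_m(a)=\mathbb E'\|\mathcal L^mA\|_2^2$.

**Lemma 3 (Bias of the cutoff).** *For every integer $m\ge1$,*
$$|\mathbb EG_a-\theta_a|\le\tfrac12F^{1-2m}\nu_m(a).$$

*Proof.* Write $\mathcal L=i\mathcal K$, where $\mathcal K$ is self-adjoint. Given the axes and $t$, the product of the signs $x_i$ and $y_i$ in $G_a$ has mean $\langle B,e^{t\mathcal L}A\rangle$.

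Exchanging $\alpha_i$ and $\beta_i$ on all qubits preserves their distribution, exchanges $A$ and $B$, and negates $\kappa$. Also $\langle A,e^{t\mathcal L}B\rangle=\langle B,e^{-t\mathcal L}A\rangle$. Only the part that is odd in $t$ therefore survives the average over axes:
$$\mathbb E'\big[\kappa\langle B,e^{t\mathcal L}A\rangle\big]=\mathbb E'\big[\kappa\langle B,i\sin(t\mathcal K)A\rangle\big].$$
Averaging over $v$ gives
$$\mathbb EG_a=\tfrac12\mathbb E'\big[\kappa\langle B,iFf(\mathcal K/F)A\rangle\big].$$
When $\kappa\ne0$, we have $\langle B,\mathcal LA\rangle=\langle H,-2iAB\rangle=2\kappa\theta_a$. Hence $\theta_a=\frac12\mathbb E'[\kappa\langle B,i\mathcal KA\rangle]$.

For real $\omega$,
$$|\omega-Ff(\omega/F)|\le|\omega|\,\mathbf 1_{|\omega|>F}\le F^{1-2m}\omega^{2m}.$$
Expand in an eigenbasis of $\mathcal K$ and apply Cauchy–Schwarz. The bias is at most
$$\tfrac12F^{1-2m}\,\mathbb E'\big[\|\mathcal L^mA\|_2\|\mathcal L^mB\|_2\big].$$
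Under $\mathbb E'$, the strings $A$ and $B$ have the same distribution, so the expectation is at most $\nu_m(a)$. ∎

We have $|G_a|=O(F)$ and $\mathbb Et=O(1/F)$. By Hoeffding's inequality and a union bound, the stated resources estimate every $\mathbb EG_a$ to within $\epsilon/2$, except with probability $\delta/2$. It remains to make the bias at most $\epsilon/2$ in each case.

**(a) Arbitrary weight.** Expand $\mathcal L^{m-1}A$ into nested commutators, as in Gu et al. In a nonzero summand, the $j$th term applied must overlap $P_a$ or one of the preceding $j-1$ terms. There are at most $jd$ choices for it. Thus $\mathcal L^{m-1}A$ is a combination of strings whose coefficients have total absolute value at most $(2d)^{m-1}(m-1)!$.

Each such string $W$ overlaps at most $md$ terms. The products $P_bW$ are orthonormal, so $\|\mathcal LW\|_2\le2\sqrt{md}$. Therefore
$$\nu_m(a)\le4md\,(2dm)^{2m-2}=2(2dm)^{2m-1}.$$
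Take $m=\lceil\log_2(2/\epsilon)\rceil$ and $F=4dm$. The bias is at most $2^{1-2m}\le\epsilon/2$.

**(b) Random signs.** Expand $\|\mathcal L^mA\|_2^2=(-1)^m\langle A,\mathcal L^{2m}A\rangle$ over sequences of $2m$ terms. Each sequence contributes at most $4^m$ in absolute value. A sequence survives the average over signs only if every term occurs in it an even number of times. It then has at most $m$ distinct terms.

There are at most $4^m$ choices for the positions of first occurrences. By the overlap condition in (a), there are at most $2md$ choices at each such position. There are at most $2m$ choices at each other position. Hence
$$\mathbb E_{\rm signs}\,\nu_m(a)\le4^m\cdot4^m(2m)^{2m}d^m=(8m\sqrt d)^{2m}.$$
Let $\Gamma=16m\sqrt d$. By Markov's inequality, $\nu_m(a)\le\Gamma^{2m}$ for all $a$, except with probability $r4^{-m}$. With $F=2\Gamma$, the bias is then at most $\Gamma4^{-m}$. Since $d\le r$, some $m=O(\log\frac r{\epsilon\delta})$ gives both $r4^{-m}\le\delta/2$ and $\Gamma4^{-m}\le\epsilon/2$.

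**(c) Unknown structure.** Apply the estimator to every non-identity string of weight at most $k$. For $j<m$, the operator $\mathcal L^jA$ is $km$-local. Theorem 1 gives $\nu_m(a)\le\Gamma^{2m}$, with
$$\Gamma=2\sqrt{km}\,(7+7m)^k\lambda .$$
With $F=2\Gamma$, the bias is at most $\Gamma4^{-m}$. This is at most $\epsilon/2$ for some $m=O_k(\log(2\lambda/\epsilon))$. ∎

## Appendix D: Proof of Theorem 4

We hide a small coefficient behind a strong field that anticommutes with it. Dutkiewicz et al. (2024) showed that spectrum-preserving perturbations are hard to detect without control. The task here is to build, from $\mathscr D$ bounded terms of low weight, a field that has effective strength $\sqrt{\mathscr D}$ on *every* product state.

We use the Kolmogorov–Rogozin inequality (Rogozin, 1961) in the following form. For a real random variable $\xi$, let $q(\xi)=\sup_u\Pr[u\le\xi\le u+\frac12]$. If $\xi_1,\dots,\xi_m$ are independent, then
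$$q\Big(\sum_j\xi_j\Big)\le C\Big(\sum_j\big(1-q(\xi_j)\big)\Big)^{-1/2} \tag{8}$$
for an absolute constant $C$.

**Step 1: one cell.** On two central qubits, take the pairwise anticommuting strings
$$\gamma_0=ZZ,\quad\gamma_1=XI,\quad\gamma_2=YI,\quad\gamma_3=ZX,\quad\gamma_4=ZY .$$
Let $m=\lfloor(\mathscr D-1)/6\rfloor$ and $h=XX+\frac12ZZ$. For $\mu=1,2,3$, let $B_\mu$ be a sum of $m$ copies of $h$. All $3m$ copies act on disjoint pairs of additional qubits. Define
$$H_\pm=\sum_{\mu=1}^3\gamma_\mu\otimes B_\mu+\gamma_4\pm2\epsilon\gamma_0 .$$
This cell has $6m+2$ terms, weight at most $4$ and degree at most $\mathscr D$.

The $B_\mu$ commute, so
$$H_\pm^2=B_1^2+B_2^2+B_3^2+1+4\epsilon^2=:S^2$$
for both signs, where $S$ is positive. Hence $e^{-itH_\pm}=\cos(tS)-iH_\pm S^{-1}\sin(tS)$. For a unit vector $\psi$, the outputs $\psi_\pm=e^{-itH_\pm}\psi$ satisfy
$$\|\psi_+-\psi_-\|^2=16\epsilon^2\langle\psi|S^{-2}\sin^2(tS)|\psi\rangle . \tag{9}$$

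**Step 2: product states cannot cancel the field.** The eigenvectors of $h$ are the four Bell states, with distinct eigenvalues $\pm\frac12,\pm\frac32$. A product state has squared overlap at most $1/2$ with each Bell state.

Let $\psi$ be a product state, and measure all copies of $h$. The outcomes are independent, and each has $q\le1/2$. The resulting values $b_1,b_2,b_3\in\frac12\mathbb Z$ of $B_1,B_2,B_3$ are independent. By (8), each takes any given value with probability $O(m^{-1/2})$. Splitting at $|b|=\sqrt m$,
$$\langle\psi|S^{-2}|\psi\rangle\le\frac1m+O(m^{-3/2})\sum_{\substack{b\in(\frac12\mathbb Z)^3\\|b|\le\sqrt m}}\frac1{1+|b|^2}=O(1/m),$$
because the lattice sum is $O(\sqrt m)$.

The expectation in (9) is thus at most $\min\{1,t^2,O(1/\mathscr D)\}$. Taking the geometric mean of the last two entries shows that it is also $O(t/\sqrt{\mathscr D})$. Now use $|\langle\psi_+|\psi_-\rangle|\ge1-\frac12\|\psi_+-\psi_-\|^2$, together with $8\epsilon^2\le\frac12$ and $1-u\ge e^{-2u}$ on $[0,\frac12]$. For an absolute constant $C_1$, we obtain
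$$|\langle\psi_+|\psi_-\rangle|\ge e^{-c(t)},\qquad c(t)=C_1\epsilon^2\min\Big\{\frac1{\mathscr D},\frac t{\sqrt{\mathscr D}}\Big\}. \tag{10}$$

**Step 3: removing adaptivity.** Take $G=\lfloor r/(\mathscr D+1)\rfloor$ disjoint cells with independent uniform signs $z_1,\dots,z_G$. A successful learner identifies every sign. In every run, its evolution times satisfy
$$\sum_jc(t_j)\le c_*:=C_1\epsilon^2\min\{N/\mathscr D,\ T/\sqrt{\mathscr D}\}.$$

We simulate the whole protocol from a fixed resource state. Lewis et al. (2026) use this general technique for Lindbladians. Fix $\eta>0$ and qubit states $\tau_\pm$ with $\langle\tau_+|\tau_-\rangle=e^{-\eta}$. For a cell with sign $z$, give the simulator $\lfloor c_*/\eta+N\rfloor$ copies of $\tau_z$.

Consider a query of duration $t>0$. Its input can be taken to be a pure product state, since the simulator can sample from a mixture. The output then factorizes over the cells. In each cell the simulator knows the two possible outputs $\psi_\pm$.

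Put $\ell=\lceil c(t)/\eta\rceil$. By (10), there are unit vectors $\chi_\pm$ with
$$\langle\chi_+|\chi_-\rangle=e^{-\ell\eta}/\langle\psi_+|\psi_-\rangle .$$
The map $\tau_\pm^{\otimes\ell}\mapsto\psi_\pm\otimes\chi_\pm$ preserves inner products, so it extends to an isometry. Applying it and discarding the second factor reproduces the query exactly. The supply of copies suffices for every run.

**Step 4: guessing all the signs.** Let $\rho_\pm$ be the two resource states of one cell. They are pure, with overlap $\beta\ge e^{-c_*-N\eta}$. The operator
$$\Upsilon=\tfrac14\big(\rho_++\rho_-+|\rho_+-\rho_-|\big)$$
satisfies $\Upsilon\succeq\rho_\pm/2$ and
$$\operatorname{Tr}\Upsilon=\tfrac12\big(1+\sqrt{1-\beta^2}\big)\le1-\beta^2/4 .$$
Therefore $2^{-G}\bigotimes_i\rho_{z_i}\preceq\Upsilon^{\otimes G}$ for every sign pattern. Any measurement guesses all the signs with probability at most $(\operatorname{Tr}\Upsilon)^G$. Letting $\eta\to0$,
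$$e^{-2\delta}\le1-\delta\le\exp\big(-Ge^{-2c_*}/4\big),$$
so $c_*\ge\frac12\ln\frac G{8\delta}$. Since $G/\delta\ge16$ and $G\ge r/(4\mathscr D)$, this is $\Omega(\log\frac r{\mathscr D\delta})$. Both bounds follow from the definition of $c_*$.

**Step 5: lower weight.** Suppose the inputs are products of Pauli eigenstates. Replace $h$ by the one-qubit operator $(X+Z)/\sqrt2$. Each of its outcomes $\pm1$ has probability at most $(1+2^{-1/2})/2<1$ on every Pauli eigenstate. The argument above then applies with terms of weight at most $3$.

For weight $2$, keep this $h$ and let $m$ be the largest odd integer with $4m\le\mathscr D$. With one central qubit, set
$$H_\pm=X\otimes B_1+Y\otimes B_2\pm2\epsilon Z .$$
Now $S^2=B_1^2+B_2^2+4\epsilon^2$. The values $b_1,b_2$ are odd integers in $[-m,m]$, so $S\succeq I$. By (8), the expectation in (9) is bounded both by
$$O(m^{-1})\sum_{b_1,b_2}\frac1{b_1^2+b_2^2}=O\Big(\frac{\log\mathscr D}{\mathscr D}\Big)$$
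and by
$$O(m^{-1/2})\sum_{b_1}\min\{t^2,b_1^{-2}\}=O\Big(\frac t{\sqrt{\mathscr D}}\Big).$$
Thus (10) holds with $1/\mathscr D$ replaced by $(\log\mathscr D)/\mathscr D$. Steps 3 and 4 give the stated bounds. ∎
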